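# Which causal parameters can a linear Rescorla-Wagner algorithm learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuille proved that one generalized linear Rescorla-Wagner (GLRW) algorithm learns the parameters of both the $\Delta P$ and $PC$ models when each cause is sometimes presented alone. We replace this hypothesis by necessary and sufficient conditions, for any number of causes. We also find the least number of weights needed to learn a parameter. For $PC$ it is the length of the shortest integer combination of the presented patterns that isolates the cause. In particular, two weights learn Cheng's causal power exactly when a background cause is always present, a case previously thought to require a nonlinear algorithm. Finally, whenever a GLRW can learn the parameters, some GLRW does so with the asymptotic covariance of Maximum Likelihood, without being told which model generated the data.

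## 1 Introduction

The Rescorla-Wagner algorithm [1] describes learning trial by trial, while the $\Delta P$ and $PC$ theories [2,3] specify what a causal learner should estimate. Danks [4] determined the equilibria of the algorithm, and Danks, Griffiths and Tenenbaum [5] proposed a nonlinear version for causal power.

The closest work to ours is Yuille's. The main result of [6], its Theorem 2, gives a linear rule whose stationary mean is the parameter of either model, under a genericity condition. That condition excludes Cheng's experiments, for which [6] remarks that no GLRW succeeds. The sequel [7] adds weights for conjunctions of causes. In the non-generic case it obtains the parameters either up to a nonlinear transformation, or to arbitrary accuracy with a nonlinear rule.

Here we determine what linear rules with any finite number of weights can learn exactly. Section (2) defines the models. Section (3) proves the main results: the least number of weights (Theorem 2), and the exact condition for one rule to learn both models (Theorem 3). Section (4) attains the efficiency of Maximum Likelihood (ML), which the rule of [6] can miss by an unbounded factor. Section (5) treats other models, including preventative causes.

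## 2 Causal Models and Maximum Likelihood

A trial $X=(E,C)$ consists of an effect $E\in\{0,1\}$ and a pattern of causes $C\in\{0,1\}^N$. The *design* $S$ is the set of patterns that occur. Their frequencies $\gamma_c>0$ are unknown to the learner. We omit the empty pattern, which forces $E=0$ in both models and can be skipped. We write $e_i$ for the pattern containing only cause $i$, and call a pattern with several causes a *compound*.

Trials are i.i.d. with distribution $p$ on $\mathcal X=\{0,1\}\times S$. Put
$$\gamma_c=p(0,c)+p(1,c),\qquad y_c=p(1,c)/\gamma_c,\qquad q_c=1-y_c .$$
A model asserts that $y_c=\mu_c(\omega)$. With $\theta_i=1-\omega_i$ and $\theta^c=\prod_i\theta_i^{c_i}$, the two models are
$$\mu^{\Delta P}_c(\omega)=c\cdot\omega,\qquad \mu^{PC}_c(\omega)=1-\theta^c. \tag{1}$$
A parameter is *admissible* for a model if $\omega\in(0,1)^N$ and $\mu_c(\omega)<1$ for all $c\in S$. As $\gamma$ and the admissible $\omega$ vary, we obtain sets of distributions $\mathcal M_{\Delta P}$ and $\mathcal M_{PC}$. Note that
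$$\mu^{\Delta P}_c(\omega)>\mu^{PC}_c(\omega)\quad\text{for every compound }c\text{ and every }\omega\in(0,1)^N. \tag{2}$$

The genericity condition of [6] says that every $e_i$ lies in $S$. Cheng's design is $S=\{10,11\}$.

The score and the Fisher information for $\omega$ are
$$s(E,C)=\frac{(E-\mu_C)\nabla\mu_C}{\mu_C(1-\mu_C)},\qquad 
\mathcal I=\sum_{c\in S}\frac{\gamma_c\,\nabla\mu_c\nabla\mu_c^{\top}}{\mu_c(1-\mu_c)}. \tag{3}$$
When $\mathcal I$ is invertible, a consistent ML estimator based on $T$ trials satisfies [8, Theorem 5.39]
$$\hat\omega_T=\omega+\frac1T\sum_{t=1}^T\mathcal I^{-1}s(X^t)+o_P(T^{-1/2}). \tag{4}$$

## 3 Linear Rescorla-Wagner with Auxiliary Weights

### 3.1 The algorithms

A GLRW with $n$ weights and learning rate $\alpha>0$ has the form
$$\Delta V^t=V^{t+1}-V^t=\alpha\{f(X^t)V^t+g(X^t)\}, \tag{5}$$
where $f(x)$ is an $n\times n$ matrix and $g(x)\in\mathbb R^n$. This is the class of [6], with $n$ not tied to the number of causes. Some weights are designated as outputs, and they are read without any transformation.

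The rule in Theorem 2 of [6] is
$$\Delta V_i=\alpha_i\,1[C=e_i]\,(E-V_i). \tag{6}$$
Its stationary mean is $\omega_i$, and its stationary variance is $\omega_i(1-\omega_i)\alpha_i/(2-\alpha_i)$.

### 3.2 Stochastic samples

Brackets $\langle\cdot\rangle$ denote expectation. Put $A(x)=\mathrm{Id}+\alpha f(x)$, $\bar f(p)=\sum_xp(x)f(x)$ and $\bar g(p)=\sum_xp(x)g(x)$.

The rule *converges* if, from every initial value, the law of $V^t$ tends to the same distribution $P^*$, together with its first two moments, which are finite. It *learns* a function $\phi$ on a set $\mathcal M$ if, for each $p\in\mathcal M$ and all sufficiently small $\alpha$, it converges and its output has mean $\phi(p)$ under $P^*$. A matrix is *stable* if all its eigenvalues have negative real part.

The following facts are standard (see [6,9]).

**Lemma 1.**

*(a) If the rule converges, then $\bar f$ is invertible and the mean of $P^*$ is $V^*=-\bar f^{-1}\bar g$.*

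*(b) The rule converges if $\langle A\otimes A\rangle$ has spectral radius less than 1.*

*(c) If $\bar f$ is stable, the rule converges for all small $\alpha$, with stationary covariance $O(\alpha)$.*

Proof. (a) The means obey $\langle V^{t+1}\rangle=(\mathrm{Id}+\alpha\bar f)\langle V^t\rangle+\alpha\bar g$. Their limit is independent of the start, so $(\mathrm{Id}+\alpha\bar f)^t\to0$. The claim follows.

(b) A product $\Phi_k$ of $k$ independent copies of $A$ satisfies $\langle\Phi_k\otimes\Phi_k\rangle=\langle A\otimes A\rangle^k$, so it decays geometrically in $L^2$. Extend the trials to negative times. The series
$$\sum_{k\ge1}A(X^{t-1})\cdots A(X^{t-k+1})\,\alpha g(X^{t-k})$$
converges in $L^2$ to a stationary solution. The solution from any initial value approaches it geometrically in $L^2$.

(c) Put $v^t=V^t-V^*$ and $B(x)=f(x)V^*+g(x)$. Then $\langle B\rangle=0$ and
$$v^{t+1}=v^t+\alpha\{f(X^t)v^t+B(X^t)\}. \tag{7}$$
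Choose a positive definite $G$ with $\bar f^{\top}G+G\bar f=-\mathrm{Id}$, and write $|v|_G^2=v^\top Gv$. Expanding the square gives constants $\kappa,K>0$ such that, for all small $\alpha$,
$$\langle|v^{t+1}|_G^2\rangle\le(1-\kappa\alpha)\langle|v^t|_G^2\rangle+K\alpha^2. \tag{8}$$
With $B$ removed, the same calculation has no last term. So $\Phi_k$ decays geometrically and the proof of (b) applies. At stationarity, (8) gives $\langle|v|_G^2\rangle\le K\alpha/\kappa$. ∎

### 3.3 What can a GLRW learn?

Call a function of $p$ *regular on $\mathcal M$* if it is a ratio of polynomials in the $p(x)$ whose denominator has no zero on $\mathcal M$. Sums and products of regular functions are regular, and so is the reciprocal of one with no zero on $\mathcal M$.

Our first theorem is an analogue of a result of Mossel and Peres [10], who characterized the coins that finite automata can simulate by rationality. The use of Cramer's rule follows their argument. Encoding a formula in a larger linear system is a classical idea [11], and auxiliary weights are used to form products of expectations in [12]. Here the linear system must also be stable at every $p\in\mathcal M$.

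**Theorem 1.** *Let $\mathcal M$ be any set of distributions on a finite set $\mathcal X$. A GLRW can learn $\phi$ on $\mathcal M$ if, and only if, $\phi$ agrees on $\mathcal M$ with a vector $R$ of regular functions. Given $R$, the rule can be chosen so that $\bar f(p)$ is stable and the output of $V^*(p)$ is $R(p)$, at every distribution $p$ where the denominators of $R$ are nonzero.*

Proof. Necessity follows from Lemma 1(a) and Cramer's rule.

For sufficiency we treat each coordinate $H/D$ of $R$ separately. Replace $(H,D)$ by $(HD,D^2)$. Multiply monomials by powers of $\sum_xp(x)$ so that both polynomials are homogeneous of the same degree $d\ge1$. Rescale both so that $0\le D\le1/d$ on all distributions. Write
$$H=\sum_{w\in\mathcal X^d}H_w\,p(w_1)\cdots p(w_d),$$
and likewise for $D$.

Take an output weight $Y$ and a weight $Z_w$ for each word $w$ of length less than $d$, including the empty word $\emptyset$. For words of length $d$, let $Z_w$ stand for $H_w-D_wY$. On a trial $x$, set
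$$\Delta Z_w=\alpha(Z_{wx}-Z_w)\quad(|w|<d),\qquad \Delta Y=\alpha Z_\emptyset. \tag{9}$$
This has the form (5). The mean update vanishes exactly when $Z_w=\sum_xp(x)Z_{wx}$ for all $|w|<d$, and $Z_\emptyset=0$. The former equations give $Z_\emptyset=H(p)-D(p)Y$, so $Y=H(p)/D(p)$.

Suppose that $D(p)>0$ and that $\bar f(p)$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. An eigenvector satisfies
$$(1+\lambda)Z_w=\sum_xp(x)Z_{wx},\qquad \lambda Y=Z_\emptyset,$$
where now $Z_w=-D_wY$ for $|w|=d$. If $Y=0$, the whole vector vanishes. Hence
$$\lambda(1+\lambda)^d=-D(p).$$
Since $|1+\lambda|\ge1$, we have $0<|\lambda|\le1/d$, and so $|\arg(1+\lambda)|\le1/d$. The left side then has argument at most $\pi/2+1<\pi$ in absolute value, so it is not a negative real number. This contradiction proves stability. ∎

### 3.4 The least number of weights

For cause $i$, define
$$\begin{aligned}
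\ell_i^{PC}&=\min\Big\{\sum_c|m_c|\ :\ m\in\mathbb Z^S,\ \sum_cm_c\,c=e_i\Big\},\\
\ell_i^{\Delta P}&=\min\Big\{\#\{c:m_c\ne0\}\ :\ m\in\mathbb R^S,\ \sum_cm_c\,c=e_i\Big\},
\end{aligned}\tag{10}$$
with $\min\emptyset=\infty$. Genericity is the case in which all these numbers equal 1.

**Theorem 2.** *Fix a design, a cause $i$ and one of the two models, and let $\ell$ be the corresponding number in (10). The least number of weights in a GLRW that learns $\omega_i$ is exactly $\ell$. More precisely:*

*(a) If $\ell<\infty$, a GLRW with $\ell$ weights learns $\omega_i$. It converges for every $\alpha\in(0,2)$ and every distribution in the model, and its stationary variance is $O(\alpha)$ as $\alpha\to0$.*

*(b) Suppose a GLRW with $n$ weights is run with one fixed rate and initial value, and that the mean of one fixed weight tends to $\omega_i$ for all $(\gamma,\omega)$ in some nonempty open set. Then $n\ge\ell$.*

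*Hence all the $PC$ parameters can be learned if, and only if, $S$ generates the group $\mathbb Z^N$. All the $\Delta P$ parameters can be learned if, and only if, $S$ spans $\mathbb R^N$.*

Proof of (a). For $PC$, write $e_i=\sum_{j=1}^\ell\sigma_jc_j$, with signs $\sigma_j=\pm1$ and patterns $c_j\in S$, repetitions allowed. Put $E\oplus V=E+(1-E)V$, which is affine in $V$. With $V_0\equiv0$, define
$$\Delta V_j=\alpha\,1[C=c_j]\times
\begin{cases}(E\oplus V_{j-1})-V_j,&\sigma_j=+1,\\ V_{j-1}-(E\oplus V_j),&\sigma_j=-1.\end{cases} \tag{11}$$
Since $1-(E\oplus V)=(1-E)(1-V)$, the mean update vanishes exactly when $1-V_j^*=q_{c_j}^{\sigma_j}(1-V_{j-1}^*)$ for all $j$. Therefore
$$1-V^*_\ell=\prod_jq_{c_j}^{\sigma_j}=\theta^{\sum_j\sigma_jc_j}=1-\omega_i .$$

For $\Delta P$, write $e_i=\sum_{j=1}^\ell m_jc_j$ and, again with $V_0\equiv0$, define
$$\Delta V_j=\alpha\,1[C=c_j]\,(V_{j-1}+m_jE-V_j). \tag{12}$$
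Then $V_\ell^*=\sum_jm_jy_{c_j}=\omega_i$.

In both cases $A(x)$ is lower triangular. Its diagonal entry $a_j$ is $1-\alpha$ with some probability $\beta_j>0$, and is 1 otherwise. Here $\beta_j=\gamma_{c_j}q_{c_j}$ for the second line of (11), and $\beta_j=\gamma_{c_j}$ in the other cases. So $\langle A\otimes A\rangle$ is triangular with diagonal entries $\langle a_ja_k\rangle$. By Cauchy-Schwarz, its spectral radius is
$$\max_j\langle a_j^2\rangle=1-\alpha(2-\alpha)\min_j\beta_j<1. \tag{13}$$
Also, $\bar f$ has eigenvalues $-\beta_j$. Lemma 1 now gives (a).

Proof of (b). We derive a polynomial identity of degree at most $n$, and read a representation of $e_i$ from one of its coefficients.

Absorb $\alpha$ into $f$ and $g$, let the weight be $V_1$, and call the open set $O$. For $(\gamma,\omega)\in O$, put
$$M(z)=\sum_{t\ge0}z(1+z)^{-t-1}\langle V_1^t\rangle .$$
Because $\langle V_1^t\rangle\to\omega_i$, this function is analytic for $z>0$ and tends to $\omega_i$ as $z\downarrow0$. For large $z$, summing the recursion for the means shows that $M(z)$ is the first coordinate of $(z\,\mathrm{Id}-\bar f)^{-1}(zV^0+\bar g)$. Cramer's rule and analytic continuation give
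$$H(z,p)=D(z,p)M(z)\quad(z>0),\qquad D(z,p)=\det(z\,\mathrm{Id}-\bar f(p)),$$
where $H$ and $D$ are homogeneous polynomials of degree $n$ in $(z,p)$.

Let $H_j(p)$ and $D_j(p)$ be the coefficients of $z^j$. Let $r$ be the least index for which $D_r$ does not vanish identically on $O$. It exists because $D_n=1$. Dividing by $z^r$ and letting $z\downarrow0$ gives
$$H_r(p)=\omega_iD_r(p)\quad\text{on }O. \tag{14}$$

Substitute $p(0,c)=\gamma_cq_c$ and $p(1,c)=\gamma_c(1-q_c)$, with $q_c=1-\mu_c(\omega)$. Both sides of (14) are homogeneous of degree $n-r$ in $\gamma$. We may therefore drop the constraint $\sum_c\gamma_c=1$, and (14) is a polynomial identity in $(\gamma,\omega)$.

Choose a monomial $\prod_c\gamma_c^{k_c}$ whose coefficient in $D_r$ is a nonzero polynomial in $\omega$. Comparing its coefficients in (14) gives
$$h(q(\omega))=\omega_i\,d(q(\omega)),\qquad d(q(\omega))\not\equiv0,\qquad\sum_ck_c\le n. \tag{15}$$
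The polynomials $h$ and $d$ have degree at most $k_c$ in $q_c$, because each factor $q_c$ comes with a factor $\gamma_c$.

For $PC$ we have $q_c=\theta^c$, and (15) reads $\theta_id=d-h$. Both $d$ and $d-h$ are linear combinations of monomials $\theta^{\sum_ca_cc}$, with integers $0\le a_c\le k_c$. Take a monomial of $d$ with nonzero coefficient. Its product with $\theta_i$ occurs in $d-h$, so
$$e_i+\sum_ca_cc=\sum_cb_cc\quad\text{for some integers }0\le a_c,b_c\le k_c .$$
Thus $\ell\le\sum_c|b_c-a_c|\le\sum_ck_c\le n$.

For $\Delta P$, at most $n$ patterns have $k_c>0$. If $e_i$ were outside their span, there would be a vector $u$ orthogonal to all of them with $u_i=1$. Replacing $\omega$ by $\omega+u$ in (15) leaves $h$ and $d$ unchanged and increases $\omega_i$ by 1. This forces $d(q(\omega))\equiv0$, a contradiction. Hence $\ell\le n$.

Finally, any rule that learns $\omega_i$ satisfies the hypothesis of (b). Fix a distribution in the model and a rate at which the rule converges. The spectral radius of $\mathrm{Id}+\alpha\bar f(p)$ stays below 1 for nearby $p$. There the means tend to $V^*(p)$, which does not depend on $\alpha$. ∎

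**Cheng's design.** Here $e_2=11-10$, so $\ell_2^{PC}=2$. Rule (11) becomes
$$\Delta U=\alpha C_2(E-U),\qquad \Delta V=\alpha(1-C_2)\{U-E-(1-E)V\}. \tag{16}$$
The stationary mean of $V$ is $(y_{11}-y_{10})/(1-y_{10})$, which is Cheng's causal power. The proof above needs only $y_{10}<1$, which is exactly when that quantity is defined.

The fluctuations are explicit too. Let $u,v$ be the deviations from the means. When $C_2=1$, $u$ becomes $(1-\alpha)u+\alpha(E-y_{11})$. When $C_2=0$, $v$ becomes $\{1-\alpha(1-E)\}v+\alpha u+\alpha\theta_2(\omega_1-E)$. Equating second moments before and after a trial gives
$$\Sigma_{UU}=\frac{\alpha\,y_{11}q_{11}}{2-\alpha},\qquad
\Sigma_{UV}=\frac{\gamma_{10}\Sigma_{UU}}{\gamma_{11}+\gamma_{10}\theta_1},$$
$$\Sigma_{VV}=\frac{\alpha\,\omega_1\theta_2^2}{2-\alpha}+\frac{\alpha\Sigma_{UU}+2(1-\alpha\theta_1)\Sigma_{UV}}{(2-\alpha)\theta_1}. \tag{17}$$
A third weight learns $\omega_1$ by (6). So the impossibility remarked on in [6] disappears once a single auxiliary weight is allowed.

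**Identifiability is not enough.** For $S=\{110,101,011\}$, the $PC$ parameters are identifiable, since $\theta_1^2=q_{110}q_{101}/q_{011}$ and similarly for the others. But every integer combination of these patterns has even coordinate sum. No GLRW of any size learns any of the three parameters.

**$PC$ can be exponentially harder than $\Delta P$.** Take the patterns $c_k=e_k+e_{k-1}+e_{k-3}$ for $1\le k\le N$, with $e_j=0$ for $j\le0$. The unique representation of $e_N$ is $\sum_{j=0}^{N-1}(-1)^ja_jc_{N-j}$, where $a_0=a_1=a_2=1$ and $a_j=a_{j-1}+a_{j-3}\ge2a_{j-3}$. So $\ell_N^{PC}\ge2^{\lfloor(N-1)/3\rfloor}$, whereas $\ell_N^{\Delta P}\le N$.

### 3.5 One algorithm for both models

Call $S$ *ambiguous* if there are distinct $\omega,\omega'\in\mathbb R^N$ such that
$$\mu_c^{\Delta P}(\omega)=\mu_c^{PC}(\omega')\quad\text{for all }c\in S, \tag{18}$$
and at least one of $\omega,\omega'$ is admissible for its own model.

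**Theorem 3.** *A single GLRW learns all the parameters under both models if, and only if, $S$ generates $\mathbb Z^N$ and is not ambiguous.*

Proof. Suppose such a rule exists. Then $S$ generates $\mathbb Z^N$ by Theorem 2. By Theorem 1, its $i$th output is $H/D$, with $D\ne0$ on $\mathcal M=\mathcal M_{\Delta P}\cup\mathcal M_{PC}$. Fix $\gamma$. For each model, $H=\omega_iD$ holds for an open set of parameters, and hence for all real parameters. Suppose (18) holds with one side admissible. The common distribution $p$ then lies in $\mathcal M$, and $\omega_i=H(p)/D(p)=\omega'_i$. So $S$ is not ambiguous.

Conversely, if $S$ has no compound, the models coincide and Theorem 2 applies. Otherwise choose integers with $e_i=\sum_cm_{ic}c$, and put
$$R_i^{\Delta P}=\sum_cm_{ic}y_c,\qquad R_i^{PC}=1-\prod_cq_c^{m_{ic}} .$$
For each model $k\in\{\Delta P,PC\}$, put $Q_k=\sum_c\{y_c-\mu_c^k(R^k)\}^2$. All these functions are regular on $\mathcal M$. On $\mathcal M_k$ we have $R^k=\omega$ and $Q_k=0$.

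On the other model, $Q_k>0$. For if $Q_k$ vanished there, then $R^k$ and the true parameter would satisfy (18). They would be equal, since $S$ is not ambiguous, and this contradicts (2). Therefore
$$R=\frac{Q_{PC}R^{\Delta P}+Q_{\Delta P}R^{PC}}{Q_{PC}+Q_{\Delta P}} \tag{19}$$
is regular on $\mathcal M$ and equals the true parameter under both models. Apply Theorem 1. ∎

A generic design is not ambiguous, because (18) at $c=e_i$ says $\omega_i=\omega_i'$.

Nor is any design that contains four patterns $a,\ a+u,\ a+v,\ a+u+v$, where $u,v$ are nonzero binary vectors. For (18) would give both
$$q_a+q_{a+u+v}=q_{a+u}+q_{a+v}\quad\text{and}\quad q_aq_{a+u+v}=q_{a+u}q_{a+v}.$$
Then $q_a$ equals $q_{a+u}$ or $q_{a+v}$, whereas an admissible parameter of either model makes it larger than both.

So one GLRW learns both models on $\{100,110,101,111\}$, where a background cause of unknown strength is always present. The same holds on $\{1100,1110,1101,1011,0111,1111\}$, where no cause ever appears alone.

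## 4 Convergence and Efficiency

A correct stationary mean does not make an algorithm as accurate as ML. Rule (6), for example, discards every compound trial. We now show that linearity forces no asymptotic loss. The proof combines Theorem 1 with two classical devices: the one-step scoring estimator [8, Section 5.7] and the averaging argument of Polyak and Juditsky [13].

**Theorem 4.** *Let $\mathcal M$ be $\mathcal M_{\Delta P}$, $\mathcal M_{PC}$ or their union, and suppose that some GLRW learns $\omega$ on $\mathcal M$. Then there is one whose output $Y^t$ also has the following properties at every $p\in\mathcal M$. Here $s$ and $\mathcal I$ belong to the model that generated the data, and implied constants may depend on $p$.*

*(a) With rates $\alpha_t=t^{-1/2}$ and any initial value,*
$$\frac1T\sum_{t=1}^TY^t=\omega+\frac1T\sum_{t=1}^T\mathcal I^{-1}s(X^t)+O_{L^2}(T^{-3/4}). \tag{20}$$

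*(b) With a small constant rate $\alpha$, append weights $\Delta U=\eta(Y-U)$, where $\eta=\alpha^2$. The enlarged GLRW converges, and $\langle U^t\rangle-\omega=O((1-\eta)^t)$ as $t\to\infty$. The stationary covariance of $U$ is*
$$\frac{\eta}{2-\eta}\,\mathcal I^{-1}+O(\eta^{5/4})\qquad(\eta\to0). \tag{21}$$

Proof. *Step 1: a regular function with the derivative of ML.* Let $\partial_x$ denote the derivative at $\epsilon=0$ along $p+\epsilon(\delta_x-p)$, where $\delta_x$ is the point mass at $x$. We construct a regular $R$ such that
$$R=\omega\quad\text{and}\quad\partial_xR=\mathcal I^{-1}s(x)\quad\text{on }\mathcal M. \tag{22}$$

Theorem 1 gives a regular $\tilde\omega$ that equals $\omega$ on $\mathcal M$. For each model $k$ included in $\mathcal M$, put
$$b_c=\frac{\gamma_c}{y_cq_c},\qquad r_c=y_c-\mu^k_c(\tilde\omega),\qquad d_c=\nabla\mu^k_c(\tilde\omega),$$
$$J=\sum_cb_cd_cd_c^\top,\qquad R^k=\tilde\omega+J^{-1}\sum_cb_cd_cr_c. \tag{23}$$
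On $\mathcal M$, the vector $d_c$ is $c$ for $\Delta P$ and $\theta^c\operatorname{diag}(\theta)^{-1}c$ for $PC$. By Theorem 2, $S$ spans $\mathbb R^N$. Hence $J$ is positive definite on $\mathcal M$, and $R^k$ is regular there.

On $\mathcal M_k$ we have $r_c=0$, $J=\mathcal I$ and $R^k=\omega$. Also $\partial_xr_c=\partial_xy_c-d_c^\top\partial_x\tilde\omega$. When we differentiate (23), the terms in $\partial_x\tilde\omega$ cancel, leaving
$$\partial_xR^k=\mathcal I^{-1}\sum_cb_cd_c\,\partial_xy_c .$$
For $x=(E,C)$ we have $\partial_xy_c=1[C=c](E-y_c)/\gamma_c$. This proves (22) for a single model.

For the union, we may assume that $S$ has a compound, since otherwise the models coincide. Define $R$ by (19), using the new $R^k$ and $Q_k=\sum_cr_c^2$. On $\mathcal M_k$, the function $Q_k$ vanishes together with its first derivatives. On the other model it is positive, by (2). So $R$ has the same value and first derivatives as $R^k$ on $\mathcal M_k$, and (22) follows.

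*Step 2: the algorithm.* Take the GLRW that Theorem 1 gives for $R$, and let $\Pi$ select its outputs. Then $\Pi V^*=R$ near $p$. Differentiating $\bar fV^*+\bar g=0$ gives $\partial_xV^*=-\bar f^{-1}B(x)$, so $-\Pi\bar f^{-1}B(x)=\mathcal I^{-1}s(x)$. Rearranging (7) now yields
$$Y^t-\omega=\mathcal I^{-1}s(X^t)+\Pi\bar f^{-1}\Big\{\frac{v^{t+1}-v^t}{\alpha_t}-\xi^t\Big\},\qquad \xi^t=(f(X^t)-\bar f)v^t. \tag{24}$$
The $\xi^t$ are martingale differences, and $\|\xi^t\|_{L^2}=O(\|v^t\|_{L^2})$.

*Step 3: decreasing rates.* Inequality (8) holds with $\alpha=\alpha_t$ for all large $t$. Since $\alpha_t-\alpha_{t+1}\le\alpha_t^3/2$, induction gives $\langle|v^t|_G^2\rangle\le K'\alpha_t$ for a sufficiently large $K'\ge2K/\kappa$. Thus $\|v^t\|_{L^2}=O(t^{-1/4})$. Summation by parts gives
$$\sum_{t=1}^T\sqrt t\,(v^{t+1}-v^t)=\sqrt T\,v^{T+1}-\sum_{t=1}^T(\sqrt t-\sqrt{t-1})\,v^t=O_{L^2}(T^{1/4}).$$
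By orthogonality, $\sum_{t\le T}\xi^t=O_{L^2}(T^{1/4})$ as well. Averaging (24) proves (20).

*Step 4: constant rates.* By the proof of Lemma 1(c), $V^t$ approaches its stationary solution in $L^2$ at rate $(1-\kappa\alpha)^{t/2}$. For small $\alpha$ we have $(1-\kappa\alpha)^{1/2}<1-\eta$. Hence $U^t$ approaches its own stationary solution at rate $(1-\eta)^t$.

In the stationary regime,
$$U^1-\omega=\sum_{j\ge0}w_j(Y^{-j}-\omega),\qquad w_j=\eta(1-\eta)^j,$$
which has mean zero. Insert (24), and use $\|v^t\|_{L^2}=O(\sqrt\alpha)$ and $\sum_jw_j^2=\eta/(2-\eta)$. There are three contributions:

- The score terms have covariance $\frac{\eta}{2-\eta}\mathcal I^{-1}$.
- By summation by parts, the difference terms have $L^2$ norm $O(\eta/\sqrt\alpha)=O(\eta^{3/4})$.
- By orthogonality, the terms in $\xi$ have $L^2$ norm $O(\sqrt{\eta\alpha})=O(\eta^{3/4})$.

Cauchy-Schwarz gives (21). ∎

Comparing (20) with (4), the averaged output differs from the ML estimator by $o_P(T^{-1/2})$. In particular it attains the Cramér-Rao covariance asymptotically.

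To compare with rule (6) on a generic design, give that rule the same convergence rate $(1-\eta)^t$ by taking $\alpha_i=\eta/\gamma_{e_i}$. Its variance is then $\frac\eta2(\mathcal I_0^{-1})_{ii}+O(\eta^2)$, where $\mathcal I_0$ is the diagonal matrix contributed to (3) by the patterns $e_1,\dots,e_N$.

If cause $i$ occurs in a compound, then $\mathcal I\succeq\mathcal I_0+uu^\top$ for some $u$ with $u_i\ne0$. Hence
$$(\mathcal I^{-1})_{ii}\le(\mathcal I_0^{-1})_{ii}-\frac{(\mathcal I_0^{-1}u)_i^2}{1+u^\top\mathcal I_0^{-1}u}<(\mathcal I_0^{-1})_{ii}.$$
So (21) is a strict improvement. The factor is unbounded: on $S=\{10,01,11\}$, let $\gamma_{10}\to0$ with the other two frequencies equal. Then $\mathcal I^{-1}$ stays bounded, while $(\mathcal I_0^{-1})_{11}\to\infty$.

Theorem 2 allows every rate in $(0,2)$, but Theorem 3 lets the range of rates depend on the distribution. This dependence cannot be removed.

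**Theorem 5.** *On $S=\{100,110,101,111\}$, no GLRW with a fixed rate converges, with output mean $\omega$, at every distribution of both models.*

Proof. Suppose one does, and absorb $\alpha$ into $f$ and $g$. Fix $\gamma$. The $\Delta P$ parameter $(\frac12,\frac14,0)$ and the $PC$ parameter $(\frac12,\frac12,0)$ give the same distribution $p_0$. It has full support and is a limit of distributions from each model. The second output has two different limits at $p_0$, so $\bar f(p_0)$ is singular. Take $v\ne0$ with $\bar f(p_0)v=0$. Take also $p_k\to p_0$ in one of the models, with $p_k(x)\ge\delta>0$ for all $k$ and $x$.

At $p_k$, let $\mathcal T(G)=\langle A^\top GA\rangle$. The second moments from the initial values $u$, $-u$ and $0$ have the same limit. The parallelogram law then gives $\langle|\Phi_tu|^2\rangle\to0$ for every $u$, that is, $\mathcal T^t(\mathrm{Id})\to0$. Choose $t$ with $\mathcal T^t(\mathrm{Id})\preceq\mathrm{Id}$, and put $G_k=\sum_{j=0}^{t-1}\mathcal T^j(\mathrm{Id})$. Then $\mathcal T(G_k)\preceq G_k$. In the norm $|\cdot|_k$ defined by $G_k$, every $A(x)$ therefore has operator norm at most $\delta^{-1/2}$.

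Put $\sigma_k=\max_x|f(x)v|_k$ and $\epsilon_k=\sum_x|p_k(x)-p_0(x)|$. Since $|\bar f(p_k)v|_k\le\epsilon_k\sigma_k$,
$$|v|_k^2\ge\sum_xp_k(x)|v+f(x)v|_k^2\ge|v|_k^2-2\epsilon_k\sigma_k|v|_k+\delta\sigma_k^2 .$$
Hence $\sigma_k\le2\epsilon_k|v|_k/\delta$.

By Cayley-Hamilton, $\bar f(p_1)^{-1}$ is a fixed polynomial in the matrices $A(x)$. Its operator norm for $|\cdot|_k$ is thus at most a constant $K$ independent of $k$. It follows that
$$|v|_k\le K|\bar f(p_1)v|_k\le K\sigma_k\le2K\epsilon_k|v|_k/\delta,$$
which is false for large $k$. ∎

## 5 Generalization

The method applies to any model with polynomial response probabilities. One example is the $PC$ model with $M$ preventative causes [5,6]. Its patterns are pairs $(c,l)$ with $c\ne0$ and $l\in\{0,1\}^M$, and
$$\mu_{c,l}=(1-\theta^c)\,\psi^l,\qquad\psi_j=1-\Omega_j, \tag{25}$$
with all $\omega_i$ and $\Omega_j$ in $(0,1)$.

**Theorem 6.** *Consider a finite design and a model whose response probabilities are polynomials in the parameter, taking values in $(0,1)$ on an open parameter set. A GLRW can learn the parameter if, and only if, it is a regular function of $p$ on the model. In that case the rule can be chosen to satisfy (a) and (b) of Theorem 4.*

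*For model (25), this holds whenever $\{c:(c,0)\in S\}$ generates $\mathbb Z^N$ and the vectors $l$ occurring in $S$ generate $\mathbb Z^M$.*

Proof. The equivalence is Theorem 1. For a single model, the proof of Theorem 4 used the particular form (1) only to show that $J=\mathcal I$ is invertible on the model. Suppose $\mathcal Iu=0$. Then $u\cdot\nabla\mu_c=0$ for every pattern, so the derivative of $p$ in the parameter direction $u$ vanishes. Differentiating $\tilde\omega(p)=\omega$ in that direction gives $u=0$.

For (25), each $\theta_i$ is a product of integer powers of the $q_{c,0}$. Each $\psi_j$ is then a product of integer powers of the quantities $y_{c,l}/(1-\theta^c)=\psi^l$. All these functions are regular on the model. ∎

The algorithm for (25) in [6] needs the background strength to be known, and each other cause to appear sometimes with only the background. Theorem 6 needs neither assumption.

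Its general criterion can even cover a preventative cause that is never absent. With one such cause and generative patterns $10,01,11$, put $z=y_{10}+y_{01}-y_{11}=\omega_1\omega_2\psi>0$. Then $\omega_1=z/y_{01}$, $\omega_2=z/y_{10}$ and $\psi=y_{10}y_{01}/z$ are all regular.

## 6 Conclusion

The genericity condition of [6] is the one-weight case of an exact count. A $PC$ parameter needs as many weights as the length of the shortest integer combination of patterns that isolates its cause. A $\Delta P$ parameter needs as many as the number of patterns in the sparsest real combination. One linear rule learns both models precisely on the unambiguous designs that generate $\mathbb Z^N$, and it can then match ML asymptotically under both.

As in [6], the results on parameters assume i.i.d. trials drawn from the model. The rules obtained from Theorem 1 may be large. We have not determined the least number of weights needed to learn all the parameters together, or to attain full efficiency.
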